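# An Exponential Barrier for Cascaded Linear Trackers in Distributed Online Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for distributed online aggregative optimization measure changes of the data by suprema over the whole domain. We ask whether the changes at the optimal points suffice, as they do in consensus optimization. We consider a fixed undirected network, smooth costs with a strongly convex sum, and time-varying affine aggregation rules. For Projected Aggregative Tracking the answer is negative. Once the condition parameter $\kappa$ exceeds a sharp threshold, smaller than $4$, the method can diverge for every step size although the global cost never changes. We then consider all schemes that feed a linear decision update through a cascade of two linear time-invariant trackers built from the mixing matrix. For convex coupling costs, the best constant relating their squared tracking error to the variation at the optimum is $\exp(\frac\pi2\sqrt\kappa)$, up to factors polynomial in $\kappa$ and in the number of agents. Without local convexity, no finite constant exists for $\kappa\ge5$. In contrast, one additional feedback term gives a polynomial constant with no additional messages. Finally, for nonlinear rules, no method with a bounded number of local evaluations per round admits a dimension-free bound of this type.

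## I. Introduction

In aggregative optimization, a team minimizes a sum of private costs. Each cost depends on the decision of one agent and on an average to which all agents contribute. The set-up was introduced in [1], extended to online problems in [2], and is used in cooperative robotics [3]. Carnevale, Camisa and Notarstefano [4] also let the feasible sets and the aggregation rule vary in time. Their algorithm, Projected Aggregative Tracking (PAT), runs two dynamic average consensus filters [5] in cascade. The first estimates the aggregate, and the second averages the gradients evaluated at that estimate. The same architecture appears in [1], [2] and in the momentum methods of [6].

The regret bound of [4] involves the motion of the minimizer and two suprema over the whole space, which measure the changes of the gradients and of the aggregation rule. The latter is infinite as soon as one weight of a weighted barycenter changes. A similar supremum appeared in the analysis of online gradient tracking for consensus optimization [7]. There it is an artifact of the proof: it can be replaced by the variation at the optimal points [8], [9]. We study whether the same improvement is possible in the aggregative set-up. We know of no earlier bound of this kind, and of no earlier obstruction to one.

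We obtain four results. The first three concern affine aggregation rules. In them, $\kappa$ is the ratio of smoothness to strong convexity, and the *gain* of an algorithm is the worst ratio of its cumulative squared tracking error to the squared variation at the optimum.

1. With convex coupling costs, PAT with a small step has finite gain if $\kappa<(1+\lambda_{\min})^2$, where $\lambda_{\min}$ is the least eigenvalue of the mixing matrix. Above this threshold, a single problem makes it diverge for all step sizes.
2. Redesigning the two linear time-invariant trackers, or adding momentum, restores a finite gain only at an exponential price. On every fixed network, the optimal gain of such cascades is $\exp(\frac\pi2\sqrt\kappa+O(\log\kappa))$. If, as in [4], convexity is required only of the global cost, every such cascade can diverge when $\kappa\ge5$.
3. Feeding the disagreement of the first tracker directly into the decision update gives a gain polynomial in $\kappa$ and in the inverse spectral gap. This holds with moving constraints and nonconvex local costs.
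4. For the nonlinear rules allowed in [4], every method with a bounded number of local evaluations per round can suffer regret of order $T$ in dimension $O(\log T)$, while nothing changes at the optimum.

Our frequency-domain viewpoint follows [10], [11]. The lower bound uses a conformal map, in the spirit of the gain margin theory of [12]. The feedback term in the third result is borrowed from algorithms for static aggregative games [13], [14]. What is new is that it removes the barrier created by the second tracker and a moving rule.

Section II states the problem and the algorithms. Section III contains the results, and Section IV works out a two-robot example. Proofs are in the Appendix.

*Notation.* We write $\mathrm{col}$ for stacking, $P_X$ for the Euclidean projection on $X$, $[a]^+=\max\{a,0\}$, and $\mathbf e_1,\mathbf e_2$ for the standard basis of $\mathbb R^2$. For sequences, $\langle u,v\rangle_T=\sum_{t=0}^Tu_t^\top v_t$ and $\|u\|_T^2=\langle u,u\rangle_T$. The generating series of $(\xi_t)$ is $\xi(q)=\sum_{t\ge0}\xi_tq^t$.

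## II. Problem Formulation and Algorithm Description

At each time $t\ge0$, a team of $N\ge2$ agents faces the problem
$$
\min_{x\in X_t}\ F_t(x):=\sum_{i=1}^N f_{i,t}(x_i,\sigma_t(x)),\qquad \sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i)\in\mathbb R^d,
$$
where $x_i\in\mathbb R^{n_i}$ and $X_t=\prod_iX_{i,t}$. Agent $i$ accesses its own data after choosing $x_{i,t}$. The agents communicate through a mixing matrix $\mathcal A=[a_{ij}]$. Set $A=\mathcal A\otimes I_d$ and $J=\frac1N1_N1_N^\top\otimes I_d$. The symbols $\phi_t(x)$, $\nabla_1f_t(x,s)$ and $\nabla_2f_t(x,s)$ stack the local quantities, evaluated at $x_i$ and $(x_i,s_i)$.

With $x_t^\star$ the minimizer, the dynamic regret and the tracking error are
$$
R_T=\sum_{t=0}^T\big(F_t(x_t)-F_t(x_t^\star)\big),\qquad E_T=\sum_{t=0}^T\|x_t-x_t^\star\|^2 .
$$
The analysis in [4] bounds $R_T$ through $E_T$, in terms of
$$
\zeta_t=\|x_{t+1}^\star-x_t^\star\|,\quad \eta_t=\sup_{x,s}\|\nabla_2f_{t+1}-\nabla_2f_t\|,\quad \omega_t=\sup_x\|\phi_{t+1}-\phi_t\| .
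$$
We use only the optimal signals $\phi_t^\star=\phi_t(x_t^\star)$ and $g_t^\star=\nabla_2f_t(x_t^\star,J\phi_t^\star)$. Define
$$
V_T=\sum_{t=0}^T\|z_t^\star-z_{t-1}^\star\|^2,\qquad z_t^\star=\mathrm{col}(x_t^\star,\phi_t^\star,g_t^\star),\qquad z_{-1}^\star=\mathrm{col}(x_0,0,0).
$$
The term $t=0$ accounts for the initialization. The **gain** of an algorithm on a class of problems is the least $\Gamma\in[0,\infty]$ such that $E_T\le\Gamma V_T$ for every problem in the class, every $x_0$ and every $T$.

Algorithm 1 is written for affine rules $\phi_{i,t}(x_i)=B_{i,t}x_i+b_{i,t}$. Its parameters are $\alpha>0$, $\delta\in(0,1]$ and $c\ge0$. For $c=0$ it is PAT. For $c>0$ we call it *Damped Aggregative Tracking*. The two methods exchange the same variables.

**Algorithm 1 (agent $i$).** Set $s_{i,0}=\phi_{i,0}(x_{i,0})$ and $y_{i,0}=\nabla_2f_{i,0}(x_{i,0},s_{i,0})$. For $t=0,1,\dots$, receive $(s_{j,t},y_{j,t})$ from the neighbors and compute
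$$
\begin{aligned}
d_{i,t}&=\nabla_1f_{i,t}(x_{i,t},s_{i,t})+B_{i,t}^\top\Big(y_{i,t}+c\sum\nolimits_ja_{ij}(s_{i,t}-s_{j,t})\Big),\\
x_{i,t+1}&=(1-\delta)x_{i,t}+\delta P_{X_{i,t}}[x_{i,t}-\alpha d_{i,t}],\\
s_{i,t+1}&=\sum\nolimits_ja_{ij}s_{j,t}+\phi_{i,t+1}(x_{i,t+1})-\phi_{i,t}(x_{i,t}),\\
y_{i,t+1}&=\sum\nolimits_ja_{ij}y_{j,t}+\nabla_2f_{i,t+1}(x_{i,t+1},s_{i,t+1})-\nabla_2f_{i,t}(x_{i,t},s_{i,t}).
\end{aligned}
$$
We refer to the second line as the *projected update*.

## III. Convergence Analysis

### A. Assumptions and Cascade Reformulation

**Assumption 1 (Network).** The matrix $\mathcal A$ is symmetric and doubly stochastic, and $\Lambda:=\|A-J\|<1$.

This assumption holds throughout. The letter $\lambda$ always denotes an eigenvalue of $\mathcal A$. We set $\iota_\lambda=1$ if $\lambda=1$ and $\iota_\lambda=0$ otherwise.

**Assumption 2 (Class $\mathcal P_\kappa$).** The sets $X_{i,t}$ are nonempty, closed and convex. The rules are affine, with $\|B_{i,t}\|\le1$. The costs are $f_{i,t}(x_i,s)=\frac12\|x_i\|^2+\psi_{i,t}(x_i,s)$, where the *coupling cost* $\psi_{i,t}$ has a $\kappa$-Lipschitz gradient. Each $F_t$ is $1$-strongly convex.

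**Assumption 3 (Class $\mathcal C_\kappa$).** Assumption 2 holds and every $\psi_{i,t}$ is convex.

Neither class restricts the speed at which the data change. In both,
$$
\|\phi_{t+1}^\star-\phi_t^\star\|\le\zeta_t+\omega_t,\qquad \|g_{t+1}^\star-g_t^\star\|\le\eta_t+\kappa(2\zeta_t+\omega_t).
$$
Thus a finite gain implies a bound on $E_T$ by a constant plus a multiple of $\sum_t(\zeta_t^2+\eta_t^2+\omega_t^2)$, which is the type of bound in [4].

Since $\nabla F_t$ is $(1+2\kappa)$-Lipschitz, unconstrained problems satisfy
$$
\tfrac12E_T\le R_T\le(\tfrac12+\kappa)E_T. \tag{1}
$$
With constraints, the upper bound holds after adding $(E_T\sum_{t\le T}\|\nabla F_t(x_t^\star)\|^2)^{1/2}$. All our lower bounds use unconstrained problems, so they are also regret lower bounds.

A **tracker** is a filter $(\mathsf Wu)_t=\sum_{k=0}^tw_k(A)u_{t-k}$, where the $w_k$ are real polynomials. For each $\lambda$ we require that $\sum_k|w_k(\lambda)|<\infty$ and that the symbol $W_\lambda(q)=\sum_kw_k(\lambda)q^k$ satisfies $W_\lambda(1)=\iota_\lambda$. In other words, the filter is stable and asymptotically averages constant inputs.

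Let $B_t$ be the block diagonal matrix with blocks $B_{i,t}$. A **cascade** is an algorithm that, on unconstrained problems, reads
$$
\begin{aligned}
s&=\mathsf W^s(\phi_t(x_t))_t,& g_t&=\nabla_2f_t(x_t,s_t),\qquad y=\mathsf W^yg,\\
d_t&=\nabla_1f_t(x_t,s_t)+B_t^\top y_t,& x_{t+1}&=x_t-\sum\nolimits_{k=0}^th_kd_{t-k}.
\end{aligned}\tag{2}
$$
Here $\mathsf W^s$ and $\mathsf W^y$ are trackers, and the real numbers $h_k$ satisfy $\sum|h_k|<\infty$ and $\sum h_k>0$. We also require $w_0^s$ to be a constant polynomial: an agent evaluates its cost before hearing the current contributions of the others. Memory and communication are otherwise unrestricted. The coefficients may depend on $\mathcal A$ and $\kappa$, but not on the problem or the horizon. We write $Q_\lambda=W^s_\lambda W^y_\lambda$.

PAT is the cascade with $h(q)=\alpha\delta$, and heavy-ball momentum corresponds to $h_k=\alpha\beta^k$. Both trackers of PAT have $W_1=1$ and, for $\lambda\ne1$,
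$$
W_\lambda(q)=\frac{1-q}{1-\lambda q},\qquad \frac1{W_\lambda(q)}=\frac{1+\lambda}2+\frac{1-\lambda}2\cdot\frac{1+q}{1-q}. \tag{3}
$$
Hence $W_\lambda$ maps the unit disc onto the disc with center and radius $1/(1+\lambda)$. On the unit circle, $\operatorname{Re}W_\lambda=\frac{1+\lambda}2|W_\lambda|^2$.

### B. Preparatory Lemmas

Our hard instances are static problems whose aggregate is expressed in a rotating frame. Let $U$ be the planar rotation by an angle $\theta$, and let $S\in\mathbb R^{3\times3}$ be symmetric. The **rotating problem** $(S,\theta)$ is unconstrained, has $n_i=1$ and $d=2$, and is given by
$$
\phi_{i,t}(x_i)=x_iU^t\mathbf e_1,\qquad \psi_{i,t}(x_i,s)=\tfrac12\,\mathrm{col}(x_i,U^{-t}s)^\top S\,\mathrm{col}(x_i,U^{-t}s).
$$
Its global cost does not depend on $t$. It belongs to $\mathcal C_\kappa$ if $0\preceq S\preceq\kappa I$. Whenever it belongs to $\mathcal P_\kappa$, we have $z_t^\star=0$ for $t\ge0$, so that $V_T=\|x_0\|^2$.

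**Lemma 1.** Run a cascade on the rotating problem $(S,\theta)$, starting from a unit eigenvector $x_0$ of $\mathcal A$ with eigenvalue $\lambda$. With the symbols evaluated at $e^{\mathrm i\theta}$, let
$$
M=1+\begin{bmatrix}1&\operatorname{Re}W^y_\lambda&\operatorname{Im}W^y_\lambda\end{bmatrix}S\begin{bmatrix}1&\operatorname{Re}W^s_\lambda&-\operatorname{Im}W^s_\lambda\end{bmatrix}^\top .
$$
If $M<0$, then $\limsup_t\|x_t\|^{1/t}>1$.

*Proof.* See Appendix A.

The next two lemmas pull in opposite directions. Stability forces $Q_\lambda$ to vary slowly along the radius $[0,1)$, whereas a small gain forces it to approach $\iota_\lambda$ early.

**Lemma 2.** If a cascade has finite gain on $\mathcal C_\kappa$, then for every $\lambda$ and $r\in(0,1)$,
$$
\frac\pi2\sqrt\kappa\,\Big|\sqrt{[Q_\lambda(r)]^+}-\sqrt{[Q_\lambda(0)]^+}\Big|\le\log\frac8{1-r}.
$$

*Proof.* See Appendix B.

**Lemma 3.** Let a cascade have gain $\Gamma<\infty$ on $\mathcal C_\kappa$, with $\kappa\ge1$. If $r\in(0,1)$ and $\epsilon:=\sqrt{3\Gamma}\,(1-r)\le\frac12$, then $|Q_\lambda(r)-\iota_\lambda|\le6\epsilon$ for every $\lambda$.

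*Proof.* See Appendix C.

The last two lemmas serve the upper bounds. Write $\hat x_t=x_t-x_t^\star$ and $\hat d_t=d_t-\nabla F_t(x_t^\star)$, and recall that $x_{-1}^\star=x_0$.

**Lemma 4.** Under Assumption 2, let $x_t$ follow the projected update with arbitrary directions $d_t$. Let $V\ge\sum_{t=0}^T\|x_t^\star-x_{t-1}^\star\|^2$ and $c_1,c_2>0$. If
$$
\langle\hat x,\hat d\rangle_T\ge c_1E_T+\tfrac\alpha2\|\hat d\|_T^2-c_2V,
$$
then $E_T\le\big((\alpha\delta c_1)^{-2}+2c_2/c_1\big)V$.

*Proof.* See Appendix D.

**Lemma 5.** Let $\gamma\in(0,1]$, and let a tracker $\mathsf W$ satisfy, for all $\lambda$ and $|q|\le1$,
$$
|W_\lambda(q)|\le m,\qquad \sqrt\kappa\,|\operatorname{Im}W_\lambda(q)|\le1-\gamma,\qquad |W_\lambda(q)-\iota_\lambda|\le\tau|1-q| .
$$
Compute $d_t$ as in (2) with $\mathsf W^s=\mathsf W^y=\mathsf W$, and use the projected update. Set $K=1+\kappa+\kappa m^2$. If $\alpha\le\gamma/(4K)$, the gain on $\mathcal C_\kappa$ is at most $16(\alpha\delta\gamma)^{-2}+8K\tau^2\gamma^{-2}$.

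*Proof.* See Appendix E.

### C. Regret Limits and Linear Rate

We first locate the point at which the improvement fails for PAT.

**Theorem 1.**

(i) If $\kappa>(1+\lambda_{\min})^2$, there are an unconstrained quadratic problem in $\mathcal C_\kappa$ and a point $x_0$ with the following properties. For all $t$ and $T$, $F_t(x)=\frac12\|x\|^2$ and $V_T=1$. Yet PAT satisfies $\limsup_TR_T^{1/T}>1$ for every $\alpha$ and $\delta$.

(ii) If $0<\kappa<(1+\lambda_{\min})^2$, PAT has finite gain on $\mathcal C_\kappa$ for every sufficiently small $\alpha$ and every $\delta\in(0,1]$.

*Proof.* See Appendix F.

**Remark 1 (Finite suprema do not help).** Part (i) uses the rotating problem with $S=\mathrm{diag}(0,0,\kappa)$. Fix $\alpha$, $\delta$ and $T$. Let $\varsigma$ be smooth, bounded, $1$-Lipschitz and equal to the identity on a large interval. Replace the data by
$$
\phi_{i,t}(x_i)=\varsigma(x_i)U^t\mathbf e_1,\qquad \psi_{i,t}(x_i,s)=\kappa\int_0^{s^\top U^t\mathbf e_2}\varsigma(u)\,du .
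$$
This changes neither $F_t$, nor $V_T$, nor the trajectory up to time $T$. The suprema $\eta_t$ and $\omega_t$ are now finite. Since $U^t\mathbf e_1\perp U^t\mathbf e_2$, the assumptions of [4] hold with $\mu=L_1=L_3=1$ and $L_2=\kappa$. Thus the suprema in [4] cannot be replaced by values at the optimum even under the hypotheses of that paper. $\square$

The main result quantifies what can be achieved by redesigning the filters.

**Theorem 2.** There are absolute constants $C_1,C_2>0$ such that the following hold on every network satisfying Assumption 1.

(i) For $\kappa\ge16$, the gain of every cascade on $\mathcal C_\kappa$ is at least
$$
C_1\,\kappa^{-2}\,e^{\frac\pi2\sqrt\kappa}.
$$

(ii) For $\kappa\ge16$, some cascade with one exchange per round has gain on $\mathcal C_\kappa$ at most
$$
C_2\,N^2\kappa^{2}\,e^{\frac\pi2\sqrt\kappa}.
$$

(iii) For $\kappa\ge5$, every cascade diverges exponentially on some problem in $\mathcal P_\kappa$ with $F_t(x)=\frac12\|x\|^2$ and $V_T=1$. In particular, its gain on $\mathcal P_\kappa$ is infinite.

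Parts (i) and (iii) use only unconstrained quadratic problems with $n_i=1$ and $d\le2$.

*Proof.* See Appendix G.

**Remark 2 (Unit feedthrough).** The constant $C_1$ in our proof is small. If $w_0^s=w_0^y=1$, as in PAT, inequality (6) of Appendix G gives the stronger bound $\Gamma\ge e^{\pi\sqrt\kappa}/(400\kappa)^2$. $\square$

Damped Aggregative Tracking is not a cascade, because $s_t$ reaches the direction without passing through the cost. This suffices to escape both (i) and (iii).

**Theorem 3.** Let $\kappa\ge1$ and $\tau=1/(1-\Lambda)$. Run Algorithm 1 with $c=24\kappa^2\tau$, $\alpha\le(40\kappa\tau)^{-2}$ and $\delta\in(0,1]$. Then, for every problem in $\mathcal P_\kappa$ and every $T$,
$$
E_T\le\frac{65}{(\alpha\delta)^2}\,V_T .
$$
In particular, a gain $O(\kappa^4/(1-\Lambda)^4)$ is attainable. By (1), unconstrained problems then have $R_T=O(\kappa^5V_T/(1-\Lambda)^4)$.

*Proof.* See Appendix H.

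The linear rate in [4] is proved for static data. For the damped method it is enough that the optimal signals are static.

**Corollary 1.** In the setting of Theorem 3, suppose that $z_t^\star$ is the same for all $t\ge0$. Then $\|x_t-x_0^\star\|=O(\rho^t)$ for some $\rho<1$ depending only on $\kappa,\Lambda,\alpha,\delta$.

*Proof.* See Appendix I.

Finally, Theorem 3 cannot be extended to all the problems of [4]. Call a possibly randomized method *$m$-local* if every round has the following form. Each agent commits to its decision, and then evaluates its current $\phi_{i,t}$, $f_{i,t}$ and their derivatives at no more than $m$ adaptively chosen points. Afterwards the agents may communicate without restriction.

**Theorem 4.** For all $m\ge1$, $T\ge2$ and every $m$-local method started at $x_0=0$, there is an unconstrained problem with nonlinear aggregation rules such that
$$
V_T=N^2+2,\qquad \mathbb E\,R_T\ge(T+1)/128 .
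$$
Its dimensions $n_i$ and $d$ are $O(\log(mT))$. It satisfies the assumptions of [4] with $\mu=\frac12$, and its Lipschitz constants, $\eta_t$ and $\omega_t$ are bounded in terms of $N$ alone.

*Proof.* See Appendix J.

## IV. A Surveillance Example

Two robots guard a target at the origin from a line that sweeps around it. Robot $i$ chooses its coordinate $x_i$ on the line, so its position is $\phi_{i,t}(x_i)=x_iU^t\mathbf e_1$. In the spirit of the scenario in [4], the cost
$$
f_i(x_i,\sigma)=\tfrac12x_i^2+\tfrac\kappa2\|\sigma\|^2
$$
keeps the robots and their barycenter near the target. This cost is constant in time, so $\zeta_t=\eta_t=0$ and only the rule moves.

Take $\mathcal A=\frac121_21_2^\top$, $\theta=\pi/3$ and $x_t=\xi_t\,\mathrm{col}(1,-1)$. With $\xi_{-1}=\xi_{-2}=0$, Algorithm 1 becomes
$$
\xi_{t+1}=\xi_t-\alpha\delta\Big[\xi_t+\kappa\big(\xi_t-\xi_{t-1}-\tfrac12\xi_{t-2}\big)+c\big(\xi_t-\tfrac12\xi_{t-1}\big)\Big].
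$$
The coefficients in the bracket sum to $1-\kappa/2+c/2$. For $c=0$ and $\kappa>2$ this sum is negative, so the recursion has a real characteristic root larger than one for every step size. Slowing the robots does not help, since the estimated gradient of a nearly constant $\xi$ points uphill. A sufficiently large $c$ restores its sign.

Fast rotation is not essential to the phenomenon. Let $\kappa\ge16$, $\lambda\neq1$ and $\theta=2(1-\lambda)/\sqrt\kappa<1$. Then (3) gives
$$
|\operatorname{Im}W_\lambda(e^{\mathrm i\theta})|=\frac{(1-\lambda)\sin\theta}{(1-\lambda)^2+2\lambda(1-\cos\theta)}\ge\frac{\frac56(1-\lambda)\theta}{(1-\lambda)^2+\theta^2}\ge\frac4{3\sqrt\kappa}.
$$
By Lemma 1 with $S=\mathrm{diag}(0,0,\kappa)$, PAT already diverges at an angular speed of the order of the spectral gap divided by $\sqrt\kappa$.

## V. Conclusions

When the aggregation rule moves, the suprema in the regret bound of PAT reflect an actual instability. Among linear time-invariant cascades, removing them costs a factor exponential in $\sqrt\kappa$ for convex coupling costs, and is impossible in general. A damping term removes them at polynomial cost for affine rules. For nonlinear rules, no method with boundedly many local evaluations removes them uniformly in the dimension. We have not determined the optimal polynomial in Theorem 3, and Theorem 2 does not cover time-varying, nonlinear or agent-dependent filters.

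## Appendix

### A. Proof of Lemma 1

Write $v=x_0$. All agents have the same linear gradient map, and $w_k(A)(v\otimes u)=w_k(\lambda)\,v\otimes u$. By induction, every signal in (2) has the form $v\otimes(\cdot)$. We drop the factor $v$ and denote the resulting scalar decision by $\xi_t$. Define
$$
\mathbf w^s(q)=\mathrm{col}\Big(1,\sum_kw_k^s(\lambda)q^kU^{-k}\mathbf e_1\Big),\qquad
\mathbf w^y(q)=\mathrm{col}\Big(1,\sum_kw_k^y(\lambda)q^kU^{k}\mathbf e_1\Big).
$$
We have $U^{-t}s_t=\sum_kw_k^s(\lambda)\xi_{t-k}U^{-k}\mathbf e_1$. Hence the sequence $\mathrm{col}(\nabla_1\psi_t,U^{-t}g_t)$ has generating series $S\mathbf w^s(q)\xi(q)$. Moreover,
$$
(U^t\mathbf e_1)^\top y_t=\sum_kw_k^y(\lambda)\,(U^k\mathbf e_1)^\top U^{-(t-k)}g_{t-k}.
$$
Thus $d(q)=M(q)\xi(q)$, where $M(q)=1+\mathbf w^y(q)^\top S\mathbf w^s(q)$ and $M(1)=M$. The decision update gives the identity of formal series
$$
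\big[1-q+q\,h(q)M(q)\big]\,\xi(q)=1 .
$$
The bracket has real, absolutely summable coefficients. It equals $1$ at $q=0$ and $h(1)M<0$ at $q=1$, so it vanishes at some $q_0\in(0,1)$. The radius of convergence of $\xi$ is therefore at most $q_0$, and $\limsup|\xi_t|^{1/t}\ge1/q_0>1$. $\square$

### B. Proof of Lemma 2

Take $S=\kappa nn^\top$ with $n=\mathrm{col}(0,\cos\beta,\sin\beta)$. The rotating problem lies in $\mathcal C_\kappa$, so finite gain and Lemma 1 give, on the unit circle,
$$
0\le1+\kappa\operatorname{Re}(e^{\mathrm i\beta}W_\lambda^s)\operatorname{Re}(e^{-\mathrm i\beta}W_\lambda^y)
=1+\frac\kappa2\Big(\operatorname{Re}Q_\lambda+\operatorname{Re}\big(e^{2\mathrm i\beta}W_\lambda^s\overline{W_\lambda^y}\big)\Big).
$$
Minimizing over $\beta$ yields $|Q_\lambda|-\operatorname{Re}Q_\lambda\le2/\kappa$. The left side is subharmonic and continuous up to the boundary, so the inequality holds on the closed disc. It is equivalent to $|\operatorname{Im}\sqrt{Q_\lambda}|\le\kappa^{-1/2}$, for either square root.

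Set $k=\frac\pi2\sqrt\kappa$. The function $p\mapsto\cosh(k\sqrt p)$ is entire, because $\cosh$ is even. Therefore
$$
u=1+\operatorname{Re}\cosh\big(k\sqrt{Q_\lambda}\big)=1+\cosh\big(k\operatorname{Re}\sqrt{Q_\lambda}\big)\cos\big(k\operatorname{Im}\sqrt{Q_\lambda}\big)
$$
is harmonic in the disc, and $u\ge1$. By Harnack's inequality, both $u(r)/u(0)$ and its inverse are at most $\frac{1+r}{1-r}\le\frac2{1-r}$.

For real $q$, the value $Q_\lambda(q)$ is real. If it is negative, then $u(q)\in[1,2]$. In all cases,
$$
\tfrac12e^{k\sqrt{[Q_\lambda(q)]^+}}\le u(q)\le2e^{k\sqrt{[Q_\lambda(q)]^+}} .
$$
Using these bounds at $q=0$ and $q=r$ proves the claim. $\square$

### C. Proof of Lemma 3

Let $v$ be a unit eigenvector for $\lambda$, and let $m_t=\sum_{k=0}^tr^k$. For $j\in\{0,1\}$, consider the unconstrained problem with $n_i=d=1$, $x_0=0$ and
$$
\phi_{i,t}(x_i)=x_i,\qquad \psi_{i,t}(x_i,s)=\tfrac j2s^2-(1+j\iota_\lambda)\,m_tv_ix_i .
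$$
It lies in $\mathcal C_\kappa$. Since $Jv=\iota_\lambda v$, we have $x_t^\star=\phi_t^\star=m_tv$ and $g_t^\star=j\iota_\lambda m_tv$. Hence $V_T\le3/(1-r^2)$. The iterates are $x_t=\xi_tv$, where
$$
\big[1-q+q\,h(q)(1+jQ_\lambda(q))\big]\xi(q)=q\,h(q)(1+j\iota_\lambda)\,m(q). \tag{4}
$$
The gain bound gives $\sum_t(\xi_t-m_t)^2\le3\Gamma/(1-r^2)$. Also $m(r)=1/((1-r)(1-r^2))$. By the Cauchy–Schwarz inequality,
$$
|\xi(r)-m(r)|\le\frac{\sqrt{3\Gamma}}{1-r^2}=\epsilon\,m(r).
$$
So $\xi(r)\neq0$, and $m(r)/\xi(r)=1+\epsilon_j$ with $|\epsilon_j|\le2\epsilon$. Equation (4) then forces $h(r)\ne0$, and gives
$$
\frac{1-r}{r\,h(r)}+1+jQ_\lambda(r)=(1+j\iota_\lambda)(1+\epsilon_j).
$$
Subtracting the case $j=0$ from the case $j=1$, we get $Q_\lambda(r)-\iota_\lambda=(1+\iota_\lambda)\epsilon_1-\epsilon_0$. This has modulus at most $6\epsilon$. $\square$

### D. Proof of Lemma 4

Let $r_t=\|x_t-x_{t-1}^\star\|$, so that $r_0=0$. Optimality gives $x_t^\star=P_{X_t}[x_t^\star-\alpha\nabla F_t(x_t^\star)]$. By convexity of the squared norm and nonexpansiveness of the projection,
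$$
r_{t+1}^2\le(1-\delta)\|\hat x_t\|^2+\delta\|\hat x_t-\alpha\hat d_t\|^2=\|\hat x_t\|^2-2\alpha\delta\big(\hat x_t^\top\hat d_t-\tfrac\alpha2\|\hat d_t\|^2\big).
$$
Expanding $r_t^2$ shows that $\|\hat x_t\|^2\le r_t^2+2\|\hat x_t\|\|x_t^\star-x_{t-1}^\star\|$. Summing over $t\le T$ gives
$$
2\alpha\delta(c_1E_T-c_2V)\le2\sqrt{E_TV}\le\alpha\delta c_1E_T+\frac V{\alpha\delta c_1},
$$
and the claim follows by rearranging. $\square$

### E. Proof of Lemma 5

Set $\hat\phi_t=B_t\hat x_t$, $\hat g_t=g_t-g_t^\star$ and $\nu=\tau\sqrt{V_T}$. Define $\varepsilon^s=(\mathsf W-J)\phi^\star$ and $\varepsilon^y=(\mathsf W-J)g^\star$. These two signals are obtained from the increments of $\phi^\star$ and $g^\star$ by a causal filter with symbols $(W_\lambda-\iota_\lambda)/(1-q)$. Parseval's identity therefore gives
$$
\|\varepsilon^s\|_T\le\nu,\qquad\|\varepsilon^y\|_T\le\nu. \tag{5}
$$
Let $p_t=\nabla_1\psi_t(x_t,s_t)-\nabla_1\psi_t(x_t^\star,J\phi_t^\star)$, stacked over the agents. Then
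$$
s-J\phi^\star=\mathsf W\hat\phi+\varepsilon^s,\qquad \hat d=\hat x+p+B^\top(\mathsf W\hat g+\varepsilon^y).
$$
The gradient of a convex $\kappa$-smooth function is $1/\kappa$-cocoercive, so
$$
\langle\hat x,p\rangle_T+\langle\mathsf W\hat\phi+\varepsilon^s,\hat g\rangle_T\ge\big(\|p\|_T^2+\|\hat g\|_T^2\big)/\kappa .
$$
With $Z^2=E_T+(\|p\|_T^2+\|\hat g\|_T^2)/\kappa$, it follows that
$$
\langle\hat x,\hat d\rangle_T\ge Z^2+\big[\langle\hat\phi,\mathsf W\hat g\rangle_T-\langle\mathsf W\hat\phi,\hat g\rangle_T\big]+\langle\hat\phi,\varepsilon^y\rangle_T-\langle\varepsilon^s,\hat g\rangle_T .
$$
Replace $\hat\phi$ and $\hat g$ by zero outside $[0,T]$. By causality, the bracket equals $\langle\hat\phi,(\mathsf W-\mathsf W^*)\hat g\rangle$ in $\ell_2(\mathbb Z)$. Since $A$ is symmetric, $\mathsf W-\mathsf W^*$ has symbols $2\mathrm i\operatorname{Im}W_\lambda$. The bracket thus has modulus at most
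$$
2(1-\gamma)\kappa^{-1/2}\|\hat x\|_T\|\hat g\|_T\le(1-\gamma)Z^2 .
$$
By (5), the last two terms together have modulus at most $\sqrt K\,Z\nu$. Hence
$$
\langle\hat x,\hat d\rangle_T\ge\frac\gamma2Z^2-\frac K{2\gamma}\nu^2 .
$$
On the other hand, $\|\hat d\|_T\le\|\hat x\|_T+\|p\|_T+m\|\hat g\|_T+\nu\le\sqrt KZ+\nu$. This gives $\frac\alpha2\|\hat d\|_T^2\le\frac\gamma4Z^2+\frac14\nu^2$. Lemma 4 now applies with $V=V_T$, $c_1=\gamma/4$ and $c_2=K\tau^2/\gamma$. $\square$

### F. Proof of Theorem 1

(i) Let $\lambda=\lambda_{\min}\in(-1,1)$. By (3), some $\theta$ gives $|\operatorname{Im}W_\lambda(e^{\mathrm i\theta})|=1/(1+\lambda)$. Take $S=\mathrm{diag}(0,0,\kappa)$. Since $\sigma_t(x)$ is parallel to $U^t\mathbf e_1$, we have $F_t(x)=\frac12\|x\|^2$. In Lemma 1, $M=1-\kappa/(1+\lambda)^2<0$ regardless of $\alpha$ and $\delta$. The claim follows from $R_T\ge\frac12\|x_T\|^2$.

(ii) By (3), Lemma 5 applies with $m=2/(1+\lambda_{\min})$, $\gamma=1-\sqrt\kappa/(1+\lambda_{\min})$ and $\tau=1/(1-\Lambda)$. $\square$

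### G. Proof of Theorem 2

*Part (i).* Suppose that the gain $\Gamma$ is finite. We have $\Gamma\ge1$, because $E_0=V_0$ in a rotating problem. Choose $r$ with $1-r=1/(6\kappa\sqrt{3\Gamma})$. Lemma 3 gives $|Q_\lambda(r)-\iota_\lambda|\le1/\kappa$, and so $|\sqrt{[Q_\lambda(r)]^+}-\iota_\lambda|\le\kappa^{-1/2}$. By Lemma 2, for every $\lambda$,
$$
\frac\pi2\big(\sqrt\kappa\,\Delta_\lambda-1\big)\le\log\big(48\kappa\sqrt{3\Gamma}\big),\qquad \Delta_\lambda:=\Big|\sqrt{[Q_\lambda(0)]^+}-\iota_\lambda\Big|. \tag{6}
$$
It remains to find $\lambda$ for which $\Delta_\lambda$ is at least about $\frac12$.

Put $a=w_0^s$, which does not depend on $\lambda$. For a given $\lambda$, put $b=w_0^y(\lambda)$ and $w=(a+b)/2$. The rotating problem with
$$
\psi_{i,t}(x_i,s)=\frac\kappa{2(1+w^2)}\,\|U^{-t}s-wx_i\mathbf e_1\|^2
$$
lies in $\mathcal C_\kappa$. Lemma 1 gives $\operatorname{Re}[(W^s_\lambda-w)(W^y_\lambda-w)]\ge-(1+w^2)/\kappa$ on the unit circle. Averaging over the circle evaluates the left side at $q=0$, so $(a-b)^2\le4(1+w^2)/\kappa$. Since $|w|\le|a|+|a-b|/2$ and $\kappa\ge16$, we obtain
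$$
\Big|\sqrt{[ab]^+}-|a|\Big|\le|a-b|\le\frac{4(1+|a|)}{\sqrt\kappa}.
$$
The first inequality holds because $\sqrt{ab}$ lies between $|a|$ and $|b|$ if $ab\ge0$, while $|a|\le|a-b|$ otherwise.

If $|a|\le\frac12$, choose $\lambda=1$. If $|a|>\frac12$, choose any $\lambda\neq1$. As $Q_\lambda(0)=ab$, both cases give $\Delta_\lambda\ge\frac12-6/\sqrt\kappa$. Then (6) proves the claim with $C_1=e^{-7\pi}/6912$.

*Part (ii).* Set $L=\frac\pi4(\sqrt\kappa+1)$ and $r=1-e^{-L}$. Define
$$
\ell(q)=-\frac1L\log(1-rq)=\frac1L\sum_{k\ge1}\frac{r^kq^k}k,\qquad W_\lambda(q)=\frac12+\Big(\iota_\lambda-\frac12\Big)\ell(q^N).
$$
By interpolation, some polynomial of degree less than $N$ takes the value $\iota_\lambda$ at each $\lambda$. Since $\ell(1)=1$, these symbols define a tracker with $w_0=\frac12$. One exchange per round suffices to implement it. Indeed, for an input $u$, the agents can propagate $A^ju_{t-j}$ for $j<N$, with messages of size $O(Nd)$, and store the past values.

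The coefficients of $\ell$ are nonnegative, and $|\arg(1-rq)|<\pi/2$. Hence, for $|q|\le1$,
$$
|W_\lambda|\le1,\qquad|\operatorname{Im}W_\lambda|\le\frac\pi{4L}=\frac1{\sqrt\kappa+1},\qquad |W_\lambda-\iota_\lambda|\le\frac N2\ell'(1)|1-q|\le Ne^L|1-q|.
$$
Apply Lemma 5 with $m=1$, $\gamma=1/(\sqrt\kappa+1)$, $\tau=Ne^L$, $\alpha=\gamma/(4K)$ and $\delta=1$. The gain is $O(\kappa^4+N^2\kappa^2e^{2L})=O(N^2\kappa^2e^{\frac\pi2\sqrt\kappa})$.

*Part (iii).* Let $\varrho=5/(1+\sqrt2)>2$ and
$$
S=\varrho\begin{bmatrix}0&-1&0\\-1&2&0\\0&0&2\end{bmatrix},\qquad\|S\|=5 .
$$
With $\bar x$ the mean of the $x_i$, we have $\sum_i\psi_{i,t}(x_i,\sigma_t(x))=\varrho\sum_i(\bar x^2-x_i\bar x)=0$. So $F_t(x)=\frac12\|x\|^2$, and the rotating problem lies in $\mathcal P_\kappa$. In Lemma 1,
$$
M=1+\frac\varrho2\big(\operatorname{Re}\Theta_\lambda(e^{\mathrm i\theta})-1\big),\qquad\Theta_\lambda=(2W_\lambda^s-1)(2W_\lambda^y-1).
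$$
Suppose that $M\ge0$ for all $\lambda$ and $\theta$. Then $\operatorname{Re}\Theta_\lambda\ge1-2/\varrho>0$ on the circle, and hence on the closed disc. In particular, the real continuous function $W_\lambda^s$ avoids the value $\frac12$ on $[0,1]$.

For $\lambda=1$ this function ends at $1$, so $w_0^s>\frac12$. For $\lambda\ne1$ it ends at $0$, so $w_0^s<\frac12$. This is a contradiction. Thus $M<0$ for some $\lambda$ and $\theta$, and Lemma 1 concludes the proof. $\square$

### H. Proof of Theorem 3

Let $\mathsf W$ be the tracker of PAT and $\mathsf D=\mathsf W-J$. By (3), the symbols of $\mathsf D$ have modulus at most $\tau|1-q|\le2\tau$. We use $\hat\phi,\hat g,\varepsilon^s,\varepsilon^y,\nu$ as in Appendix E, so that (5) holds. The tracker errors are
$$
e^s:=s-J\phi(x)=\mathsf D\hat\phi+\varepsilon^s,\qquad e^y:=y-Jg=\mathsf D\hat g+\varepsilon^y. \tag{7}
$$
Let $G_t(x,s)=\nabla_1f_t(x,s)+B_t^\top J\nabla_2f_t(x,s)$. This map is $2\kappa$-Lipschitz in $s$, and $G_t(x,J\phi_t(x))=\nabla F_t(x)$. Since $(I-A)s=(I-A)e^s$,
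$$
\hat d_t=\big[\nabla F_t(x_t)-\nabla F_t(x_t^\star)\big]+\big[G_t(x_t,s_t)-\nabla F_t(x_t)\big]+B_t^\top\big(e^y_t+c(I-A)e^s_t\big). \tag{8}
$$
Let $\mathcal X=\|\hat x\|_T$. Replace $\hat\phi$ by zero outside $[0,T]$, and let $\mathcal Y$ be the norm of $\mathsf D\hat\phi$ in all of $\ell_2(\mathbb Z)$. By causality and the identity $s-J\phi^\star=J\hat\phi+e^s$,
$$
\|e^s\|_T\le\mathcal Y+\nu,\qquad\|\hat g\|_T\le\kappa(2\mathcal X+\mathcal Y+\nu).
$$

The same quantity $\mathcal Y$ controls the effect of the second tracker and that of the damping term. First, the symbols of $\mathsf D^*$ and $\mathsf D$ have equal moduli, so
$$
|\langle\hat\phi,\mathsf D\hat g\rangle_T|\le\mathcal Y\,\|\hat g\|_T .
$$
Second, for $\lambda\ne1$ we have $(1-\lambda)\operatorname{Re}W_\lambda=\frac{1-\lambda^2}2|W_\lambda|^2\ge\frac1{2\tau}|W_\lambda|^2$ on the unit circle. Parseval's identity then gives
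$$
c\,\langle\hat\phi,(I-A)\mathsf D\hat\phi\rangle_T\ge12\kappa^2\mathcal Y^2 .
$$
Insert these bounds in (8), and use strong convexity and $\|I-A\|\le2$. We get
$$
\begin{aligned}
\langle\hat x,\hat d\rangle_T&\ge\mathcal X^2-2\kappa\mathcal X(\mathcal Y+\nu)-\kappa\mathcal Y(2\mathcal X+\mathcal Y+\nu)-\mathcal X\nu+12\kappa^2\mathcal Y^2-2c\mathcal X\nu\\
&\ge\mathcal X^2-4\kappa\mathcal X\mathcal Y+11\kappa^2\mathcal Y^2-\kappa\mathcal Y\nu-3c\mathcal X\nu\\
&\ge\tfrac14\mathcal X^2+2\kappa^2\mathcal Y^2-10c^2\nu^2 .
\end{aligned}
$$
The last step uses $4\kappa\mathcal X\mathcal Y\le\frac12\mathcal X^2+8\kappa^2\mathcal Y^2$, $\kappa\mathcal Y\nu\le\kappa^2\mathcal Y^2+\frac14\nu^2$ and $3c\mathcal X\nu\le\frac14\mathcal X^2+9c^2\nu^2$.

Equation (8) also gives
$$
\begin{aligned}
\|\hat d\|_T&\le(1+2\kappa)\mathcal X+(2\kappa+2c)(\mathcal Y+\nu)+2\tau\kappa(2\mathcal X+\mathcal Y+\nu)+\nu\\
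&\le\kappa\tau\,(7\mathcal X+52\kappa\mathcal Y+53\kappa\nu).
\end{aligned}
$$
Since $8\cdot7^2+52^2/2+53^2/2\le3200$, the Cauchy–Schwarz inequality and the bound on $\alpha$ yield
$$
\tfrac\alpha2\|\hat d\|_T^2\le\tfrac18\mathcal X^2+2\kappa^2\mathcal Y^2+2\kappa^2\nu^2 .
$$
Hence Lemma 4 applies with $V=V_T$, $c_1=\frac18$ and $c_2=11c^2\tau^2$. Finally, $2c_2/c_1=101376\,\kappa^4\tau^4\le(\alpha\delta)^{-2}$, which gives the constant $64+1=65$. $\square$

### I. Proof of Corollary 1

Let $D_t=\|\hat x_t\|^2+\|e^s_t\|^2+\|e_t^y\|^2$. Since $\phi_t^\star$ is constant and $Je_t^s=0$,
$$
e^s_{t+1}=(A-J)e^s_t+(I-J)(\hat\phi_{t+1}-\hat\phi_t).
$$
The same recursion links $e^y$ and $\hat g$. Now restart the clock, and the filter $\mathsf D$, at any time $t_0$. Then (7) holds with
$$
\varepsilon^s_t=(A-J)^{t-t_0}\big(e^s_{t_0}-(I-J)\hat\phi_{t_0}\big),\qquad
\varepsilon^y_t=(A-J)^{t-t_0}\big(e^y_{t_0}-(I-J)\hat g_{t_0}\big).
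$$
Both signals have $\ell_2$ norm at most $\tau\sqrt V$, where $V=C'D_{t_0}\ge\|\hat x_{t_0}\|^2$ and $C'$ depends only on $\kappa$. These are the only properties of $V_T$ used in Appendix H. Thus $\sum_{t\ge t_0}\|\hat x_t\|^2\le65V/(\alpha\delta)^2$.

By (7), $\|\mathsf D\|\le2\tau$ and the bound on $\hat g$, we get $\Sigma_{t_0}:=\sum_{t\ge t_0}D_t\le C''D_{t_0}$, where $C''>1$ depends only on $\kappa,\Lambda,\alpha,\delta$. Therefore $\Sigma_{t_0+1}\le(1-1/C'')\Sigma_{t_0}$ for all $t_0$, and $D_t\le\Sigma_t$ decays geometrically. $\square$

### J. Proof of Theorem 4

By a standard packing argument, for some $k=O(\log(mT))$ there is a set $\mathcal S\subset\mathbb R^k$ of $2(3m+1)(T+1)$ unit vectors at mutual distances greater than $\frac12$. Draw $v,u_0,u_1,\dots$ independently and uniformly from $\mathcal S$.

Let $\beta:\mathbb R^k\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ for $\|p\|\le\frac18$ and to $0$ for $\|p\|\ge\frac14$. Its first and second derivatives are bounded independently of $k$. Put $\chi(p)=(v^\top p)\,\beta(p/r_0)$. The Hessian of $\chi$ is $O(1/r_0)$, so an absolute constant $r_0\ge16$ ensures $\|\nabla^2\chi\|\le\frac12$.

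Take $n_1=k$, $n_i=1$ for $i>1$, and $d=2k$. Write $s=\mathrm{col}(p,w)$ and define
$$
\begin{aligned}
\phi_{1,t}(x_1)&=N\,\mathrm{col}\big(x_1,\,[1-\beta(2(x_1-v))]\,u_t\big),\\
\psi_{2,t}(x_2,s)&=-\chi(p)\,\big[1-(1-\beta(p-v))(1-\beta(w-u_t))\big].
\end{aligned}
$$
All other $\phi_{i,t}$ and $\psi_{i,t}$ vanish, and $f_{i,t}=\frac12\|x_i\|^2+\psi_{i,t}$. The two functions above have bounded first and second derivatives, and $\|\phi_{1,t+1}-\phi_{1,t}\|\le2N$. This gives the stated bounds on the Lipschitz constants, $\eta_t$ and $\omega_t$.

At $s=\sigma_t(x)$, either $\|p-v\|\le\frac18$ or $w=u_t$. In both cases the bracket in $\psi_{2,t}$ equals $1$. Hence $F_t(x)=\frac12\|x\|^2-\chi(x_1)$, which is $\frac12$-strongly convex. Since $\nabla\chi(v)=v$, its minimizer is $\mathrm{col}(v,0,\dots,0)$. The only nonzero blocks of $\phi_t^\star$ and $g_t^\star$ are $N\,\mathrm{col}(v,0)$ and $\mathrm{col}(-v,0)$. Thus $V_T=N^2+2$.

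Consider a reference run, with the same random seed, on the data $\phi_{1,t}(x_1)=N\,\mathrm{col}(x_1,u_t)$ and $\psi_{2,t}=0$. This run is independent of $v$. Moreover, the points evaluated by agent 2 in round $t$ are independent of $u_t$, because communication follows evaluation. Call a *hit* any of the following events in the reference run:

- a decision or an evaluation point $x_1$ of agent 1 satisfies $\|x_1-v\|\le\frac14$;
- an evaluation point of agent 2 satisfies $\|p-v\|\le\frac14$;
- an evaluation point of agent 2 in round $t$ satisfies $\|w-u_t\|\le\frac14$.

There are at most $3m+1$ such events per round. A closed ball of radius $\frac14$ contains at most one element of $\mathcal S$, so each has probability at most $1/|\mathcal S|$. With probability at least $\frac12$, there is no hit up to time $T$.

In that case, the true and the reference data agree near every evaluated point, and by induction the two runs coincide. Then $\|x_{1,t}-v\|>\frac14$ for all $t\le T$, so $R_T\ge\frac14E_T\ge(T+1)/64$. Since $R_T\ge0$ always, $\mathbb E\,R_T\ge(T+1)/128$. Some fixed choice of $v,u_0,u_1,\dots$ achieves at least this expectation. $\square$

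## References

[1] X. Li, L. Xie, and Y. Hong, "Distributed aggregative optimization over multi-agent networks," arXiv:2005.13436, 2020.

[2] X. Li, X. Yi, and L. Xie, "Distributed online convex optimization with an aggregative variable," arXiv:2007.06844, 2020.

[3] A. Testa, G. Carnevale, and G. Notarstefano, "A tutorial on distributed optimization for cooperative robotics: from setups and algorithms to toolboxes and research directions," arXiv:2309.04257, 2023.

[4] G. Carnevale, A. Camisa, and G. Notarstefano, "Distributed online aggregative optimization for dynamic multi-robot coordination," arXiv:2104.09847, 2021.

[5] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, 2010.

[6] J. Liu, S. Chen, S. Cai, and C. Xu, "Accelerated distributed aggregative optimization," arXiv:2304.08051, 2023.

[7] Y. Zhang, R. J. Ravier, M. M. Zavlanos, and V. Tarokh, "A distributed online convex optimization algorithm with improved dynamic regret," in *IEEE Conference on Decision and Control*, 2019.

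[8] Y. Zhang, R. J. Ravier, V. Tarokh, and M. M. Zavlanos, "Distributed online convex optimization with improved dynamic regret," arXiv:1911.05127, 2019.

[9] K. Yuan, W. Xu, and Q. Ling, "Can primal methods outperform primal-dual methods in decentralized dynamic optimization?" arXiv:2003.00816, 2020.

[10] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, no. 1, 2016.

[11] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," *IEEE Control Systems Letters*, vol. 6, 2022.

[12] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[13] D. Gadjov and L. Pavel, "Single-timescale distributed GNE seeking for aggregative games over networks via forward–backward operator splitting," *IEEE Transactions on Automatic Control*, vol. 66, 2021.

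[14] M. Bianchi and S. Grammatico, "Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents," *Automatica*, vol. 129, 2021.
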